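# THE LIMIT OF THE REPEATEDLY PRECONDITIONED AOR ITERATIVE METHOD FOR SYMMETRIC M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens when the preconditioner $I+L+U$ is applied again and again to a symmetric M-matrix $A=I-L-U$ of order $n\ge5$, singular or not, with the diagonal rescaled to $I$ after every stage. We prove that the off-diagonal entries become asymptotically equal if and only if the graph of $A$ is connected, not bipartite and not a cycle. For such matrices the AOR-type methods with $0\le r\le1$, $0<w\le1$ obey limit laws that do not depend on the entries of $A$. In particular, for singular $A$ the Gauss-Seidel convergence factor tends to a positive constant depending only on $n$. The limit theorem fails for $n=4$. Without symmetry it fails whenever $n$ is a prime with primitive root 2. A numerical example illustrates the results.

AMS Mathematics Subject Classification: 65F10, 65F08, 15B48.

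Key words and phrases: M-matrix, AOR iterative method, repeated preconditioning, comparison theorem, Lyapunov function.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U=I-B, \tag{1}$$

where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular matrices of order $n$. The Z-matrix $A$ is an M-matrix when $\rho(B)\le1$, and it is then singular exactly when $\rho(B)=1$. The AOR-type method for (1) has the iteration matrix

$$L_{r,w}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU]. \tag{2}$$

Throughout, $0\le r\le1$ and $0<w\le1$. Special cases are

(i) the Jacobi method, with $L_{0,1}=B$;

(ii) the Gauss-Seidel-type method, with $T=L_{1,1}$;

(iii) the SOR-type method, with $r=w$.

Wang, Zhang and Tan [1] proposed to multiply (1) by $P=I+L+U$ before iterating, and compared the spectral radii of the two methods. More general preconditioners are treated in [2, 3]. A general comparison result is the following.

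**Theorem ([3, Theorem 3.1]).** Let $P\ge0$, $P\ne I$, have unit diagonal, and let $PA$ be a Z-matrix with positive diagonal and AOR matrix $\bar L_{r,w}$. Then one of the following holds:

$$\rho(\bar L_{r,w})\le\rho(L_{r,w})<1,\qquad \rho(\bar L_{r,w})=\rho(L_{r,w})=1,\qquad \rho(\bar L_{r,w})\ge\rho(L_{r,w})>1.$$

For the preconditioner of [1] we have $PA=I-B^2$. Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ be the diagonal part of $B^2$, and suppose that all $\delta_i<1$. Scaling $PA$ to unit diagonal, by rows or symmetrically, gives $I-\Psi(B)$ or $I-\Phi(B)$, where

$$\Psi(B)=(I-\Delta)^{-1}(B^2-\Delta),\qquad \Phi(B)=(I-\Delta)^{-1/2}(B^2-\Delta)(I-\Delta)^{-1/2}. \tag{3}$$

The new system again has the form (1), so it can be preconditioned in the same way. *Where does this process lead?*

Both maps in (3) commute with positive diagonal similarities. Hence $\Psi^k(B)$ and $\Phi^k(B)$ are diagonally similar, and the choice of scaling does not affect the AOR spectra. We put

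$$B_k=\Phi^k(B),\qquad \rho_k=\rho(B_k),$$

and write $L^{(k)}_{r,w}$ and $T^{(k)}$ for the AOR and Gauss-Seidel matrices of $I-B_k$.

Repetition has been studied for triangular preconditioners. Kohno, Niki and Usui [4] repeated $I+U$. Arenas, Castillo and Yong [5] showed that, for diagonally dominant Z-matrices, finitely many stages of $I+S_{\max}$ annihilate the Gauss-Seidel matrix.

The construction closest to (3) is the repeated squaring of Peng and Spielman [6], who bound the number of stages in terms of the condition number. There $\Delta$ stays in the squared matrix, so the exact iterates are the powers $B^{2^k}$. For primitive $B$ their normalized limit is the Perron projection, which depends on $A$. The zero pattern of (3) is known from the theory of iterated neighborhood graphs [7, 8]. We know of no earlier result on the limiting values of its entries.

In this paper we show that the process (3) forgets $A$. Let $J$ be the matrix of ones and let

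$$K=\frac{1}{n-1}(J-I).$$

Let $\mathcal M_n$ be the set of symmetric matrices $B\ge0$ with zero diagonal and $\rho(B)\le1$ whose graph is connected, not bipartite and not a cycle. Our main result is that

$$B_k/\rho_k\to K\qquad\text{for all }B\in\mathcal M_n,\ n\ge5,$$

geometrically and uniformly on compact subsets of $\mathcal M_n$. Section 2 gives two monotone quantities, one for the nonsingular case and one for the harder singular case. Section 3 proves the limit theorem and shows that its hypotheses are needed. Section 4 derives the limit laws for the AOR-type methods, and Section 5 contains an example.

**Remark 1:** The matrices $B_k$ fill in. Our results describe the effect of the stages, and we make no claim about their cost.

## 2. Comparison results for one stage of preconditioning

Unless stated otherwise, $n\ge5$. We call a matrix *full* if it is symmetric with zero diagonal and positive off-diagonal entries. In the *neighborhood graph* $N(G)$ of a graph $G$, two distinct vertices are adjacent when they have a common neighbor in $G$. If a symmetric $B$ has graph $G$, then $\Phi(B)$ has graph $N(G)$.

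We use two known results, and include a short proof of the second.

**Lemma 2.1 (Perron-Frobenius, see [9]).** Let $X\ge0$. Then $\rho(X)$ is an eigenvalue with a nonnegative eigenvector, and $\rho(X)$ is nondecreasing in the entries of $X$. If $X$ is irreducible, this eigenvalue is simple, and every nonnegative eigenvector is positive and belongs to it.

**Lemma 2.2 (see [7, 8]).** If $G$ is connected, not bipartite and not a cycle, then so is $N(G)$, and $N^k(G)$ is complete for all large $k$.

**Proof.** Any two vertices of $G$ are joined by a walk of even length, so $N(G)$ is connected. Some vertex of $G$ has degree at least three, so $N(G)$ contains a triangle and has at least four vertices. This gives the first assertion.

A clique $W$ with at least three vertices remains a clique under $N$. Let $v\notin W$ be adjacent to $u\in W$. After one step $v$ is adjacent to all of $W\setminus\{u\}$, and after two steps to all of $W$. Thus the triangle grows to the whole vertex set. □

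**Theorem 2.1.** Let $B\in\mathcal M_n$ and $\rho=\rho(B)$. Then $\delta_i<\rho^2$ for all $i$, $\Phi(B)\in\mathcal M_n$, and

$$\frac{1-\rho^2}{1-\min_i\delta_i}\le1-\rho(\Phi(B))\le\frac{1-\rho^2}{1-\max_i\delta_i}. \tag{4}$$

In particular, $\rho_k\le\rho^{2^k}$, and $\rho_k=1$ for all $k$ if $\rho=1$.

**Proof.** The matrix $\rho^2I-B^2$ is positive semidefinite. By Lemma 2.2, each of its rows has a nonzero off-diagonal entry. Hence its diagonal is positive, and $\Phi(B)$ is defined. From (3),

$$1-\rho(\Phi(B))=\min_{x\ne0}\frac{x^T(I-B^2)x}{x^T(I-\Delta)x},$$

which gives (4). Lemma 2.2 now shows that $\Phi(B)\in\mathcal M_n$. □

For a full matrix $B$ define

$$Q(B)=B^2-\Delta,\qquad \Gamma(B)=\max\{b_{ij}/b_{il}:\ i,j,l\text{ distinct}\}.$$

The ratio of any two off-diagonal entries is at most $\Gamma(B)^2$. So Lemma 2.1 gives

$$\Gamma(B)^{-2}\le\frac{(n-1)b_{ij}}{\rho(B)}\le\Gamma(B)^2,\qquad i\ne j. \tag{5}$$

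**Theorem 2.2.** Let $B$ be full. Then

(1) $\Gamma(Q(B))\le\Gamma(B)$;

(2) $\Gamma(Q(Q(B)))<\Gamma(B)$, if $\Gamma(B)>1$.

**Proof.** Write $g=\Gamma(B)$ and $Q(B)=(b'_{ij})$. For distinct $i,j,l$,

$$gb'_{il}-b'_{ij}=\sum_{m\ne i,j,l}b_{im}(gb_{ml}-b_{mj})+b_{jl}(gb_{ij}-b_{il}). \tag{6}$$

Every term on the right is nonnegative, which proves the first assertion.

Suppose that $\Gamma(Q(Q(B)))=g$, attained at $(i,j,l)$. Then $\Gamma(Q(B))=g$, and (6) applied to $Q(B)$ gives $b'_{mj}=gb'_{ml}$ for all $m\ne i,j,l$. Since $n\ge5$, there are two such indices $m_1,m_2$. Identity (6) with first index $m_1$ gives $b_{m_1l}=gb_{m_1j}$. With first index $m_2$ it gives $b_{m_1j}=gb_{m_1l}$. Hence $g=1$. □

The rescaling in (3) can increase $\Gamma$. For nonsingular $A$ this effect will be summable over the stages. For singular $A$ the matrix $\Delta$ does not tend to zero, and we need a different quantity.

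Let $B$ be full with $\rho(B)=1$, and let $By=y$, $y>0$. Put

$$d_i=y_i^2,\qquad c_{ij}=y_ib_{ij}y_j,\qquad s_{ij}=\frac{c_{ij}}{d_i},\qquad h_i(B)=\sum_{j\ne i}\frac1{s_{ij}}. \tag{7}$$

Then $c_{ij}=c_{ji}$ and $\sum_jc_{ij}=d_i$, so $S=(s_{ij})$ is row stochastic. The next inequality is the key to the singular case.

**Theorem 2.3.** Let $B$ be full with $\rho(B)=1$, and let $\bar B=\Phi(B)$. Then, for every $i$,

$$h_i(\bar B)\le\max_{m\ne i}h_m(B). \tag{8}$$

If equality holds for an index $i$, then

(a) $h_m(B)=h_i(\bar B)$ for all $m\ne i$;

(b) $\sum_ms_{mi}=1$;

(c) $s_{mj}s_{ji}=s_{ml}s_{li}$ whenever $i,j,l,m$ are distinct.

**Proof.** Fix $i$. In all sums below, $j$ and $m$ are different from $i$. The vector $\bar y=(I-\Delta)^{1/2}y$ satisfies $\bar B\bar y=\bar y$. So the quantities (7) for $\bar B$ are

$$\bar c_{ij}=y_i(B^2)_{ij}y_j=\sum_ms_{mi}c_{mj},\qquad \bar d_i=\sum_j\bar c_{ij}=\sum_md_ms_{mi}(1-s_{mi}). \tag{9}$$

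Let $h=h_i(\bar B)$ and $\eta=\max_{m\ne i}h_m(B)$. Put $x_j=1/(h\bar s_{ij})$ for $j\ne i$. Then

$$\sum_jx_j=1,\qquad \sum_j\bar c_{ij}x_j^2=\frac{\bar d_i}{h}.$$

For each $m\ne i$, the Cauchy-Schwarz inequality gives

$$d_m(1-x_m)^2=d_m\Big(\sum_{j\ne m}x_j\Big)^2\le\Big(\sum_{j\ne m}\frac1{s_{mj}}\Big)\sum_jc_{mj}x_j^2\le\Big(\eta-\frac1{s_{mi}}\Big)\sum_jc_{mj}x_j^2. \tag{10}$$

Multiply (10) by $s_{mi}$ and sum over $m$. By symmetry, $\sum_mc_{mj}=d_j(1-s_{ji})$. Using (9), we obtain

$$\sum_md_ms_{mi}(1-x_m)^2\le\frac{\eta}{h}\,\bar d_i-\sum_md_m(1-s_{mi})x_m^2.$$

Now $s(1-x)^2+(1-s)x^2=s(1-s)+(x-s)^2$. By (9), the last inequality therefore reads

$$\bar d_i+\sum_md_m(x_m-s_{mi})^2\le\frac{\eta}{h}\,\bar d_i. \tag{11}$$

Hence $h\le\eta$.

Suppose that $h=\eta$. Then (11) gives $x_m=s_{mi}$ for all $m\ne i$, which proves (b). Moreover, both inequalities in (10) are equalities for every $m$. The second gives (a). The first says that $s_{mj}x_j$ does not depend on $j\notin\{i,m\}$, which is (c). □

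## 3. The limit of the repeatedly preconditioned matrices

We can now prove the main results.

**Theorem 3.1.** Let $A=I-B$ be a symmetric M-matrix of order $n\ge5$ with unit diagonal. The sequence $B_k/\rho_k$ is defined and converges to $K$ if and only if $B\in\mathcal M_n$.

**Proof.** If a graph is disconnected or bipartite, its neighborhood graph is disconnected. The neighborhood graph of an odd cycle is a cycle of the same length. So if $B\notin\mathcal M_n$, every $B_k$ that is defined has a zero off-diagonal entry. This proves necessity.

Let $B\in\mathcal M_n$. By Theorem 2.1 and Lemma 2.2, we may drop finitely many stages and assume that all $B_k$ are full.

*Case 1: $\rho(B)<1$.* Theorems 2.1 and 2.2 give

$$\Gamma(B_{k+1})\le(1-\rho_k^2)^{-1/2}\,\Gamma(B_k).$$

Thus $\Gamma(B_k)\prod_{j<k}(1-\rho_j^2)^{1/2}$ is nonincreasing. The product has a positive limit because $\rho_j\le\rho_0^{2^j}$. Hence $\Gamma(B_k)$ has a finite limit $g$.

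By (5), a subsequence of $B_k/\rho_k$ converges to a full matrix $X$. The scaling matrices in (3) tend to $I$, so along this subsequence

$$B_{k+1}/\rho_k^2\to Q(X),\qquad B_{k+2}/\rho_k^4\to Q(Q(X)).$$

Since $\Gamma$ is continuous and scale invariant, $\Gamma(Q(Q(X)))=g=\Gamma(X)$. Theorem 2.2 gives $g=1$, and then (5) gives $B_k/\rho_k\to K$.

*Case 2: $\rho(B)=1$.* We argue as in LaSalle's invariance principle [10]. Let $H=\max_ih_i$. By Theorem 2.3, $H(B_k)$ is nonincreasing, with limit $H_*$, say. Since $b_{ij}=\sqrt{s_{ij}s_{ji}}$, all off-diagonal entries of all $B_k$ lie in $[1/H(B_0),1]$.

Let $\Omega$ be the set of limit points of $(B_k)$. It consists of full matrices of spectral radius 1. The maps $\Phi$ and $h_i$ are continuous on such matrices, so $\Phi(\Omega)\subset\Omega$ and $H=H_*$ on $\Omega$.

For $X\in\Omega$ let $V(X)=\{i:h_i(X)=H_*\}$, which is nonempty. If $i\in V(\Phi(X))$, then (8) is an equality for $X$ and $i$. By (a), $V(X)$ then contains every index other than $i$. Hence $|V(X)|\ge2$ for all $X\in\Omega$. Repeating the argument with two different elements of $V(\Phi(X))$, we get $V(X)=\{1,\dots,n\}$ for all $X\in\Omega$. This applies to $\Phi(X)$ too, so (8) is an equality for every $X\in\Omega$ and every $i$.

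By (b), the matrix $S$ associated with $X$ is doubly stochastic. Since also $d^TS=d^T$, Lemma 2.1 shows that $d$ is constant. Thus $S=X$ is symmetric. Fix $j\ne l$ and put $t_m=s_{mj}/s_{ml}$ for $m\ne j,l$. By (c), $t_mt_i=1$ for any two distinct such indices. There are $n-2\ge3$ of them, so all $t_m=1$. Hence each row of $X$ is constant off the diagonal, and $X=K$. So $\Omega=\{K\}$, and $B_k\to K$. □

The convergence does not deteriorate as $A$ approaches a singular matrix. Put

$$q_n=\max\Big\{\frac2{n-2},\ 1-\frac{n}{(n-1)(n-2)}\Big\}<1.$$

**Theorem 3.2.** Let $n\ge5$ and let $\mathcal C\subset\mathcal M_n$ be compact. There is a constant $M$ such that

$$\|B_k/\rho_k-K\|_2\le Mq_n^k\qquad\text{for all }B\in\mathcal C,\ k\ge0.$$

**Proof.** Write $B\in\mathcal M_n$ as $\beta(J-I+E)$, where $\beta$ is the mean of its off-diagonal entries. Then $E$ is symmetric with zero diagonal, and its row sums $\sigma_i$ add up to zero. Let $\varepsilon=\varepsilon(B)=\|E\|_F$. The Rayleigh quotient at the vector of ones gives $(n-1)\beta\le\rho(B)\le1$. Therefore

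$$0<\tau:=\frac{\beta^2}{1-(n-1)\beta^2}\le\frac1{(n-1)(n-2)}.$$

For small $\varepsilon$ and $i\ne j$, with constants depending only on $n$,

$$(B^2)_{ij}=\beta^2[n-2+\sigma_i+\sigma_j-2E_{ij}+O(\varepsilon^2)],\qquad \delta_i=\beta^2[n-1+2\sigma_i+O(\varepsilon^2)].$$

Consequently $\Phi(B)_{ij}=(n-2)\tau\,[1+\bar E_{ij}+O(\varepsilon^2)]$, where $\bar E$ has zero diagonal and

$$\bar E_{ij}=\Big(\frac1{n-2}+\tau\Big)(\sigma_i+\sigma_j)-\frac2{n-2}E_{ij}.$$

Let $E'$ have zero diagonal and off-diagonal entries $(\sigma_i+\sigma_j)/(n-2)$. Its row sums are the $\sigma_i$. So $E''=E-E'$ has zero row sums and is orthogonal to $E'$ in the Frobenius inner product. Moreover,

$$\bar E=\Big(\frac{n-4}{n-2}+(n-2)\tau\Big)E'-\frac2{n-2}E''.$$

Both coefficients have modulus at most $q_n$, and the entries of $\bar E$ sum to zero. Hence there are $\varepsilon_0,M_0>0$, depending only on $n$, such that

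$$\varepsilon(\Phi(B))\le q_n\varepsilon(B)+M_0\,\varepsilon(B)^2\qquad\text{if }\varepsilon(B)<\varepsilon_0. \tag{12}$$

Decrease $\varepsilon_0$ so that $\tilde q=q_n+M_0\varepsilon_0<1$.

By (12), the relatively open sets $\{B\in\mathcal M_n:\varepsilon(B_k)<\varepsilon_0\}$ increase with $k$. By Theorem 3.1 they cover $\mathcal M_n$. So one of them, with index $k_0$, contains $\mathcal C$. For $B\in\mathcal C$, (12) gives first $\varepsilon(B_{k_0+j})\le\tilde q^{\,j}\varepsilon_0$, and then

$$\varepsilon(B_{k_0+j})\le q_n^j\,\varepsilon_0\prod_{t\ge0}\big(1+M_0\varepsilon_0\tilde q^{\,t}/q_n\big).$$

The product converges. For small $\varepsilon$ we have $\rho(B)=(n-1)\beta(1+O(\varepsilon))$, and so $\|B/\rho(B)-K\|_2=O(\varepsilon)$. This norm never exceeds 2, which covers the finitely many remaining stages. □

**Remark 2:** Theorem 3.1 is false for $n=4$. Let $b_{12}=b_{34}=\alpha_1$, $b_{13}=b_{24}=\alpha_2$ and $b_{14}=b_{23}=\alpha_3$, with $\alpha_i>0$ and $\alpha_1+\alpha_2+\alpha_3\le1$. One stage replaces $(\alpha_1,\alpha_2,\alpha_3)$ by

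$$\frac{2\,(\alpha_2\alpha_3,\ \alpha_1\alpha_3,\ \alpha_1\alpha_2)}{1-\alpha_1^2-\alpha_2^2-\alpha_3^2}.$$

So $B_k/\rho_k$ has period two unless the $\alpha_i$ are all equal.

Symmetry cannot be dropped either, even when all off-diagonal entries are positive. Take indices modulo $n$, and let $C$ be the cyclic permutation matrix with ones in the positions $(i,i+1)$.

**Theorem 3.3.** Let $n\ge3$ be odd, and let $B$ be row stochastic with zero diagonal.

(1) If $n$ is a prime with primitive root 2 and $B$ is sufficiently close to $C$, then all stages are defined and $\Psi^k(B)-C^{2^k}\to0$.

(2) For every other odd $n$, if $B$ has positive off-diagonal entries, then $\Psi^k(B)-C^{2^k}\not\to0$.

**Proof.** Where it is defined, $\Psi$ preserves row stochasticity, the zero diagonal and positivity off the diagonal. Put $R(B)_{ij}=\Psi(B)_{2i,2j}$. Since $\Psi$ commutes with relabeling of the indices, $\Psi^k(B)-C^{2^k}\to0$ is equivalent to $R^k(B)\to C$.

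For each nonzero residue $s$, let

$$f_s(B)=\sum_ib_{i,i+1+s},\qquad\text{and let}\qquad f=f(B)=\sum_{s\ne0}f_s(B).$$

Then $f_{-1}$ vanishes identically, $b_{i,i+1}\ge1-f$ and $\delta_i\le f$. Convergence to $C$ means that $f\to0$. For $s\ne0,-1$,

$$(B^2)_{i,i+2+2s}=b_{i,i+1}b_{i+1,i+2+2s}+b_{i,i+1+2s}b_{i+1+2s,i+2+2s}+\cdots,$$

where the omitted terms are nonnegative and $O(f^2)$. Divide by $1-\delta_i$ and sum over $i$. For $f\le1/4$ this gives

$$2(1-f)f_{2s}(B)\le f_s(R(B))\le2f_{2s}(B)+O(f^2). \tag{13}$$

Doubling acts transitively on the nonzero residues exactly when $n$ is a prime with primitive root 2. In that case every $s\ne0$ reaches $-1$ after at most $n-2$ doublings. Iterating (13) gives $f(R^j(B))=O(f)$ for $j\le n-2$, and $f(R^{n-2}(B))=O(f^2)$. This proves the first assertion.

Otherwise some orbit of doubling avoids $-1$. Let $F$ be the sum of the $f_s$ over this orbit. Then $F>0$ at every stage, and (13) gives $F(R(B))\ge\frac32F(B)$ whenever $f(B)\le1/4$. So $f$ cannot tend to zero. □

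In the first case, which includes $n=5,11,13,19,29$, all products $\Psi^k(B)_{ij}\Psi^k(B)_{ji}$ tend to zero. These products are invariant under diagonal similarity and $\rho_k=1$, so $B_k/\rho_k\not\to K$. We have not determined the behavior of general nonsymmetric matrices.

## 4. Comparison results of AOR-type methods at consecutive stages

The bounds in the next lemma are classical for $r=1$, see [9].

**Lemma 4.1.** Let $B\in\mathcal M_n$, $\rho=\rho(B)$, $\nu=\rho(L_{r,1})$ and $\ell=1-r+r\nu$. Then

$$\rho(L_{r,w})=1-w+w\nu,\qquad 0<\nu=\rho(\ell L+U), \tag{14}$$

$$\frac{2(1-\rho)}{2-r\rho}\le1-\nu\le\frac{2(1-\rho)}{2-r}. \tag{15}$$

**Proof.** We have $L_{r,w}=(1-w)I+wL_{r,1}$ and $L_{r,1}\ge(1-r)L+U+rLU\ge0$. The matrix $L_{r,1}$ equals $B$ if $r=0$, and has a positive diagonal entry if $r>0$. So $\nu>0$ and $\ell>0$. A nonnegative unit eigenvector $x$ for $\nu$ satisfies $(\ell L+U)x=\nu x$. Since $\ell L+U$ is irreducible, Lemma 2.1 gives $x>0$ and (14).

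Let $y$ be the positive unit eigenvector of $B$. Then

$$\nu=x^T(\ell L+U)x=\frac{1+\ell}{2}\,x^TBx\le\frac{1+\ell}{2}\,\rho,$$

$$\nu=\sum_iy_i^2\,\frac{((\ell L+U)x)_i}{x_i}=\sum_{i>j}b_{ij}\Big(\ell y_i^2\frac{x_j}{x_i}+y_j^2\frac{x_i}{x_j}\Big)\ge\sqrt\ell\,\rho.$$

The first line is the left inequality of (15). Since $\ell\ge\nu^r$, the second gives $\nu\ge\rho^{2/(2-r)}\ge1-2(1-\rho)/(2-r)$. □

We first consider the stages at which the system is still ill conditioned.

**Theorem 4.1.** Let $n\ge5$ and let $\mathcal C\subset\mathcal M_n$ be compact. There is a constant $M$ such that, for all $B\in\mathcal C$ with $\rho(B)<1$, all $k\ge0$, $0\le r\le1$ and $0<w\le1$,

$$\left|\frac{1-\rho(L^{(k+1)}_{r,w})}{1-\rho(L^{(k)}_{r,w})}-\frac{2(n-1)}{n-2}\right|\le M\,(q_n^k+1-\rho_k).$$

**Proof.** By Theorem 3.2, the diagonal entries of $B_k^2$ equal $\rho_k^2/(n-1)+O(q_n^k)$. They are uniformly bounded away from 1. For large $k$ this follows from the formula, and for the remaining $k$ from Theorem 2.1 and compactness. Thus (4) gives

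$$\frac{1-\rho_{k+1}}{1-\rho_k}=\frac{1+\rho_k}{1-\rho_k^2/(n-1)}+O(q_n^k)=\frac{2(n-1)}{n-2}+O(q_n^k+1-\rho_k). \tag{16}$$

By Lemma 4.1,

$$1-\rho(L^{(k)}_{r,w})=\frac{2w}{2-r}(1-\rho_k)\,\xi_k,\qquad \frac1{2-\rho_k}\le\xi_k\le1.$$

By (16), $1-\rho_{k+1}=O(1-\rho_k)$. Hence $\xi_{k+1}/\xi_k=1+O(1-\rho_k)$, and the result follows from (16). □

For instance, let $B\in\mathcal M_n$ have $\rho(B)=1$ and take $\mathcal C=\{tB:\frac12\le t\le1\}$. As $t\uparrow1$, both error terms are small over an arbitrarily long range of stages. Each such stage multiplies the rate of convergence by about $2(n-1)/(n-2)$, whatever $B$, $r$ and $w$ are.

The late stages follow a second law.

**Theorem 4.2.** Let $n\ge5$, $B\in\mathcal M_n$ and $\rho(B)<1$. Write $\rho(L^{(k)}_{r,w})=1-w+w\nu_k$, and let $\theta=(1-r)^{1/n}$. Then $\nu_k\to0$, and

(1) $\nu_{k+1}/\nu_k^2\to\dfrac{n-2}{\theta+\theta^2+\cdots+\theta^{n-1}}$, if $0\le r<1$;

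(2) $\nu_{k+1}/\nu_k^2\to(n-2)^{n/(n-1)}$, if $r=1$.

**Proof.** By Lemma 4.1 and Theorem 2.1, $0<\nu_k\le\rho_k\to0$. Put $\beta_k=\rho_k/(n-1)$. By Theorem 3.1, all off-diagonal entries of $B_k$ are $\beta_k(1+o(1))$. So (3) gives $\beta_{k+1}\sim(n-2)\beta_k^2$.

For $t>0$, consider the matrix with zero diagonal, entries $t^n$ below it and entries 1 above it. It has the positive eigenvector $(t,t^2,\dots,t^n)^T$, with eigenvalue $t+t^2+\cdots+t^{n-1}$. By (14) and Lemma 2.1,

$$\nu_k\sim\beta_k(\theta_k+\theta_k^2+\cdots+\theta_k^{n-1}),\qquad \theta_k=(1-r+r\nu_k)^{1/n}.$$

If $r<1$, then $\theta_k\to\theta>0$, and the first limit follows. If $r=1$, then $\theta_k=\nu_k^{1/n}\to0$. Hence $\nu_k\sim\beta_k^{n/(n-1)}$, and the second limit follows. □

For singular $A$ the spectral radius stays equal to 1. The speed of the method is then measured by the convergence factor $\gamma$, the largest modulus of an eigenvalue different from 1.

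**Theorem 4.3.** Let $n\ge5$, $B\in\mathcal M_n$ and $\rho(B)=1$. Define the polynomial

$$\chi(a,\ell)=\frac{\ell(a+1)^n-(a+\ell)^n}{\ell-1}.$$

The eigenvalues of $L^{(k)}_{r,w}$ converge to the numbers $1-w+w\nu$, where $\nu$ runs through the $n$ zeros of $\chi((n-1)\nu,\,1-r+r\nu)$. Moreover, $\gamma(L^{(k)}_{r,w})$ has a limit that depends only on $n$, $r$ and $w$.

**Proof.** By Theorem 3.1, $L^{(k)}_{r,w}$ converges to the AOR matrix of $I-K$. For $w=1$, the characteristic polynomial of that matrix is a constant multiple of the determinant with $a=(n-1)\nu$ on the diagonal, $-\ell=-(1-r+r\nu)$ below it and $-1$ above it.

If $t$ is added to every entry, this determinant becomes an affine function of $t$. It equals $(a+1)^n$ at $t=1$ and $(a+\ell)^n$ at $t=\ell$. So its value at $t=0$ is $\chi(a,\ell)$. The case of general $w$ follows from $L_{r,w}=(1-w)I+wL_{r,1}$.

At each stage, and in the limit, the eigenspace for the eigenvalue 1 is spanned by the Perron vector $y$. A left eigenvector is $y^T(I-rL)$, and $y^T(I-rL)y=(1-r/2)y^Ty\ne0$. Hence this eigenvalue is simple, and $\gamma$ converges together with the spectrum. □

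Theorems 4.1-4.3 cover the SOR-type method by taking $r=w$. For the other two classical methods we have the following corollaries.

**Corollary 4.1.** Let $n\ge5$ and $B\in\mathcal M_n$. For the Jacobi method,

(1) $\rho_{k+1}/\rho_k^2\to(n-2)/(n-1)$, if $\rho(B)<1$;

(2) $\gamma(B_k)\to1/(n-1)$, if $\rho(B)=1$.

**Corollary 4.2.** Let $n\ge5$ and $B\in\mathcal M_n$. For the Gauss-Seidel-type method,

(1) $\rho(T^{(k+1)})/\rho(T^{(k)})^2\to(n-2)^{n/(n-1)}$, if $\rho(B)<1$;

(2) $\gamma(T^{(k)})\to\gamma_n>0$, if $\rho(B)=1$, where $1/\gamma_n$ is the least modulus of a root $z\ne1$ of

$$\Big(1+\frac{z-1}{n}\Big)^n=z. \tag{17}$$

**Proof.** The first assertion is contained in Theorem 4.2. For $r=1$ and $\nu\ne1$, the equation in Theorem 4.3 is $\nu((n-1)\nu+1)^n=(n\nu)^n$. For $\nu\ne0$ the substitution $z=1/\nu$ turns it into (17). Equation (17) has degree $n$, the root $z=1$ has multiplicity exactly two, and $z=0$ is not a root. Hence $\gamma_n$ is well defined and positive. □

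**Remark 3:** Numerically, $\gamma_5\approx0.1094$. By Hurwitz's theorem, $1/\gamma_n$ tends to the least modulus of a root $z\ne1$ of $e^{z-1}=z$, which gives $\lim\gamma_n\approx0.1238$. Thus, for the singular matrices of Corollary 4.2, repeated preconditioning makes the Gauss-Seidel method fast but does not drive its convergence factor to zero.

## 5. Example

We take $n=5$ and $A=I-B$, where

$$B=\frac{0.9999}{8}\begin{pmatrix}0&3&1&1&3\\3&0&3&1&1\\1&3&0&3&1\\1&1&3&0&3\\3&1&1&3&0\end{pmatrix}.$$

Each $B_k$ is circulant, with first row $\frac{\rho_k}{4}(0,\,1+t_k,\,1-t_k,\,1-t_k,\,1+t_k)$. Here $\rho_0=0.9999$ and $t_0=1/2$, and (3) becomes

$$t_{k+1}=-\frac{2t_k}{3-t_k^2},\qquad \rho_{k+1}=\frac{(3-t_k^2)\rho_k^2}{4-(1+t_k^2)\rho_k^2}.$$

Table 1. Successive stages for $r=0$, $w=1$

| $k$ | $t_k$ | $\rho_k$ | $(1-\rho_{k+1})/(1-\rho_k)$ | $\rho_{k+1}/\rho_k^2$ |
|---|---|---|---|---|
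| 0 | 0.5000 | 0.99990 | 2.909 | 1.000 |
| 1 | −0.3636 | 0.99971 | 2.789 | 1.000 |
| 2 | 0.2536 | 0.99919 | 2.722 | 0.999 |
| 3 | −0.1728 | 0.99779 | 2.686 | 0.998 |
| 4 | 0.1163 | 0.99407 | 2.660 | 0.996 |
| 5 | −0.0779 | 0.98422 | 2.623 | 0.990 |
| 6 | 0.0520 | 0.95860 | 2.545 | 0.974 |
| 7 | −0.0347 | 0.89465 | 2.369 | 0.938 |
| 8 | 0.0232 | 0.75040 | 2.037 | 0.873 |
| 9 | −0.0154 | 0.49148 | 1.587 | 0.798 |
| 10 | 0.0103 | 0.19279 | 1.204 | 0.757 |
| 11 | −0.0069 | 0.02814 | 1.028 | 0.750 |
| 12 | 0.0046 | 0.00059 | 1.001 | 0.750 |

The recursion shows that $|t_{k+1}/t_k|\to2/3=q_5$, so the rate in Theorem 3.2 cannot be improved for $n=5$. At the stages where both $|t_k|$ and $1-\rho_k$ are small, the fourth column is close to the value $8/3$ of Theorem 4.1. The last column tends to the value $3/4$ of Corollary 4.1.
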